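# The Price of Not Knowing the Means in Top-m Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the $m$ best of $k$ options from noisy measurements is a basic task of experimental design. Sampling algorithms are usually judged against an experimenter who knows the true means but must still prove the answer from data, with error probability at most $\delta$. We determine what that knowledge is worth when $k$ and $m$ may grow.

Rewards come from a one-parameter exponential family with means in a known compact interval, and the $m$-th and $(m+1)$-th means differ by at least $\delta$. As $\delta\to0$, the best worst-case ratio of expected sample sizes against the informed experimenter is asymptotic to
$$1+\frac{\log\min\{m,\,k-m\}}{\log(1/\delta)}.$$
The usual benchmark for instance optimality knows the means only up to a permutation. Against it, for $k\le e^{1/\delta}$, the best ratio is
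$$1+\frac{\log\min\{m,\;k-m,\;k^{1/3},\;1/\delta\}}{\log(1/\delta)}+o(1).$$
One algorithm attains both ratios. In this setting, instance optimality with leading constant one is therefore impossible in general, and the best constant valid for all $k$ and $m$ is two.

# Chapter 1. Introduction

When measurements are expensive, the order in which they are taken matters. An algorithm has to learn where to measure while it is measuring, and we would like to know how much this costs.

Klein [12], building on Russo [15], approaches top-$m$ identification through a thought experiment. An experimenter knows the true means and must convince a skeptic who accepts only observed rewards. Her best strategy is the standard that a practical algorithm should imitate. For a fixed instance and growing confidence, imitation is now known to be possible [4, 7]. That limit, however, treats the number of pairs of a good and a bad arm as a constant. In a screening study it can be far larger than $1/\delta$. We therefore ask:

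- How closely can one algorithm imitate the informed experimenter, uniformly in $k$ and $m$?
- How closely can it imitate an experimenter who knows the list of means, but not which arm has which?

The second experimenter is the benchmark of Chen, Li and Qiao [3] and of Simchowitz, Jamieson and Recht [16]. It has been matched up to doubly logarithmic factors and unspecified constants [3].

Our first contribution is an exact first-order answer to both questions, Theorem 3.1. It concerns the limit $\delta\to0$ and instances with gap at least $\delta$. The lower bound for the second question also needs $k\le e^{1/\delta}$. Some values of the optimal ratios are:

| Regime | Against known means | Against a known list |
|---|---|---|
| $m$ bounded | $1$ | $1$ |
| $m=k/2$, $k=\delta^{-1}$ | $2$ | $4/3$ |
| $m=k/2$, $k=\delta^{-3}$ | $4$ | $2$ |
| $m=k/2$, $k=\delta^{-10}$ | $11$ | $2$ |

Our second contribution is the mechanism behind the last column. An algorithm that discards arms must guard against losing any one of the good arms, and pays for a union bound over them. An experimenter who knows the list can instead check the surviving arms against it. By the pigeonhole principle, her union bound then involves only two arms. We prove two lower bounds, valid at every instance, that limit this saving. She must still find all the good arms, which produces the term $1/\delta$. She must also pay for the check, which produces the term $k^{1/3}$.

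We assume rewards from a one-parameter exponential family, such as the Bernoulli, Poisson or known-variance Gaussian family, with means in a known compact interval. The skeptic in [12] measures confidence by a posterior. Ours demands a frequentist error guarantee.

Chapter 2 gives the model and earlier work. Chapter 3 proves the main theorem, using an algorithm that is constructed and analyzed independently in Chapter 4. Chapter 5 concludes.

# Chapter 2. Background

## 2.1 Bandits

Fix a natural one-parameter exponential family, parametrized by its mean, and a nondegenerate compact interval $J$ in the interior of its range of means. An *instance* is a vector $\theta\in J^k$ whose set $S^*$ of $m$ largest coordinates is unique. Other ties are allowed.

An algorithm samples arms adaptively, stops after $\tau$ samples and outputs a set $\hat S$. It is *$\delta$-correct* if, on every instance, it stops almost surely and outputs $S^*$ with probability at least $1-\delta$. It is *symmetric* if it begins by shuffling the arms uniformly at random. Adding such a shuffle replaces the expected cost by its average over permutations of $\theta$.

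The two benchmarks are
$$\mathrm{OPT}_{\rm lab}(\theta)=\inf_{\delta\text{-correct}}\mathbb E_\theta\tau,\qquad \mathrm{OPT}_{\rm set}(\theta)=\inf_{\delta\text{-correct, symmetric}}\mathbb E_\theta\tau .$$
In both, the algorithm may be designed for $\theta$ but must be correct everywhere. The first formalizes the thought experiment. The second uses only the multiset of means.

The *gap* of an instance is the difference between its $m$-th and $(m+1)$-th largest means. For $\bullet\in\{{\rm lab},{\rm set}\}$, the price of ignorance is
$$\rho_\bullet(k,m,\delta)=\inf_{\delta\text{-correct}}\ \sup_{\theta:\ \text{gap}\ge\delta}\ \frac{\mathbb E_\theta\tau}{\mathrm{OPT}_\bullet(\theta)} .$$
Some lower limit on the gap is needed, because an iterated logarithm of the gap appears already in testing the sign of one mean [5]. Both benchmarks are permutation invariant, so the outer infimum may be restricted to symmetric algorithms. In particular $\rho_\bullet\ge1$.

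## 2.2 Notation

Throughout, $\delta\le1/2$, $L=\log(1/\delta)$, $m'=\min\{m,k-m\}$ and $\ell(t)=\log(e+\log^+t)$.

Arms $j\in S^*$ are *top* arms, arms $i\notin S^*$ are *bottom* arms, and $l$ denotes either kind. The top means are $x_1\le\dots\le x_m$ and the bottom means are $y_1\ge\dots\ge y_{k-m}$. The *rank* of an arm is its index in its own list, with ties broken in a fixed way. We set
$$\Delta=x_1-y_1,\quad \Delta_j=\theta_j-y_1,\quad \Delta_i=x_1-\theta_i,\quad H=\sum_l\Delta_l^{-2},\quad \tilde H=\sum_l\Delta_l^{-2}\,\ell(1/\Delta_l).$$
Negating all rewards exchanges top and bottom arms. We call this *reflection* and use it to omit mirror-image cases.

Let $d(x\|y)$ be the Kullback–Leibler divergence between the laws with means $x$ and $y$. The divergence from an arm to the $r$-th arm of the opposite side is
$$d_{i,r}=d(\theta_i\|x_r),\qquad d_{j,r}=d(\theta_j\|y_r).$$
For $x\ge y$, the evidence for a pair, written $C_{j,i}$ in [12], is
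$$D(a,b;x,y)=\min_{z\in[y,x]}\ a\,d(x\|z)+b\,d(y\|z).$$
A vector $N\ge0$ satisfies the *pair constraints* for $\theta$ if
$$D(N_j,N_i;\theta_j,\theta_i)\ge L\qquad\text{for all } j\in S^*,\ i\notin S^*. \tag{2.1}$$
Taking $z$ at an endpoint shows that (2.1) implies $N_ld_{l,r}\ge L$ for all $l$ and $r$.

Positive constants $c,C,C_0$ depend only on the family and on $J$. The accuracy parameter $\varepsilon$ lies in $(0,\varepsilon_0]$, where $\varepsilon_0$ is a sufficiently small such constant, and $C_\varepsilon$ may also depend on $\varepsilon$. The values of $c,C,C_\varepsilon$ may change between occurrences. We put $p=\varepsilon^3$. Facts (F1)–(F4) about $d$ are collected in Appendix A.1.

## 2.3 Evidence from a single arm

Let $\hat\theta_l(n)$ be the average of the first $n$ rewards of arm $l$, projected onto $J$. Let $w(n)=\kappa\sqrt{\ell(n)/n}$, and let $\theta_l^\pm(n)$ be the projection of $\hat\theta_l(n)\pm w(n)$ onto $J$.

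For $h\ge0$ and $z\in J$, arm $l$ has *evidence $h$ below $z$* at time $n$ if
$$\theta_l^+(n)<z\quad\text{and}\quad n\,d(\theta_l^+(n)\|z)>h .$$
Evidence above $z$ is defined in the same way with $\theta_l^-$. The *excess* of an arm measures how misleading its rewards ever become:
$$Z_l=\sup_n\ \max\Big\{n\,d(\theta_l^+(n)\|\theta_l)\,\mathbb I[\theta_l^+(n)<\theta_l],\ \ n\,d(\theta_l^-(n)\|\theta_l)\,\mathbb I[\theta_l^-(n)>\theta_l]\Big\}.$$
The $Z_l$ are independent. By monotonicity of $d$,
$$\text{an arm with }\theta_l\ge z\text{ can have evidence }h\text{ below }z\text{ only if }Z_l>h, \tag{2.2}$$
and likewise with the sides exchanged.

**Lemma 2.1** *There is $\kappa=\kappa(\varepsilon)\ge1$ for which the following hold.*

1. *For all $h\ge0$, $\Pr[Z_l>h]\le p\,e^{-h}(1+h)^{-4}$.*
2. *For all $n$, $|\hat\theta_l(n)-\theta_l|\le w(n)+C_0\sqrt{Z_l/n}$. For $a>0$, we have $2w(n)+C_0\sqrt{Z_l/n}\le a$ once $n\ge C_\varepsilon(\ell(1/a)+Z_l)/a^2$.*
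3. *If $z\in J$ and $a=|z-\theta_l|>0$, then arm $l$ has evidence $h$ on its own side of $z$ at every time*
$$n\ge(1+C\varepsilon)\frac{h}{d(\theta_l\|z)}+C_\varepsilon\frac{\ell(1/a)+Z_l}{a^2}.$$

The proof, in Appendix A.2, is a peeling argument of the kind used in [6, 9].

## 2.4 Best arm identification

For $m=1$ and a fixed instance, Russo [15] found the optimal rate of posterior convergence. Garivier and Kaufmann [7] found the optimal sample complexity as $\delta\to0$. The gap-entropy conjecture, which describes the instance-wise complexity up to constant factors, was recently proved in [1, 17].

We use the change-of-measure inequality of Kaufmann, Cappé and Garivier [11, Lemma 1], in the following weakened form. Suppose an algorithm stops almost surely under $\theta$ and $\lambda$, and draws $n_l$ samples of arm $l$ in expectation under $\theta$. Then every event $E$ determined at stopping satisfies
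$$\sum_l n_l\,d(\theta_l\|\lambda_l)\ge \Pr\nolimits_\theta[E]\,\log\frac1{\Pr_\lambda[E]}-\log2 . \tag{2.3}$$

## 2.5 Top-m arm identification

For a fixed instance, the relevant program minimizes $\sum_lN_l$ under (2.1). It appears in max-min form in [12], and You, Qin, Wang and Yang [18] give its optimality conditions. General pure-exploration methods attain it as $\delta\to0$ [4]. Goldberger and Rudi [8] recently gave a simple Bayesian rule that attains half the optimal posterior rate. These optimality statements keep the instance fixed.

The closest earlier works are [3] and [16]. For Gaussian rewards they show that, up to a constant factor, arm $l$ needs $\max_r\log(r/\delta)/d_{l,r}$ samples. We take the form of this expression from them. Malloy and Nowak [14] obtained a related sharp threshold for sparse recovery with two known distributions.

Up to constants, $\log r+L$ and $\max\{\log r,L\}$ are the same. Our result shows that both occur: on suitable instances a single algorithm pays the sum, while the benchmark pays the maximum. This is an analogue of Hodges' superefficiency in estimation [13].

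# Chapter 3. The Exact Price of Ignorance

Section 3.1 states the main theorem and the lower bounds on the benchmarks. Section 3.2 presents instances on which the benchmarks have their full advantage. All proofs are in Section 3.3.

## 3.1 Characterization statements

**Theorem 3.1** *In the model of Section 2.1, as $\delta\to0$ and uniformly over $1\le m<k$,*
$$\rho_{\rm lab}(k,m,\delta)=(1+o(1))\Big(1+\frac{\log m'}{L}\Big). \tag{3.1}$$
*Uniformly over $1\le m<k\le e^{1/\delta}$,*
$$\rho_{\rm set}(k,m,\delta)=1+\frac{\log\min\{m',\,k^{1/3},\,1/\delta\}}{L}+o(1). \tag{3.2}$$
*Both upper bounds are attained by the same algorithm, and neither needs a restriction on $k$.*

For the upper bounds we compare both benchmarks with the convex program
$$T(\theta,\delta)=\min\Big\{\sum_lN_l:\ N\text{ satisfies (2.1) and }N_l\ge b_l\text{ for all }l\Big\},\qquad b_l=\max_r\frac{\log(r/\delta)}{d_{l,r}} . \tag{3.3}$$
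By (F1), $T\ge cLH$. Theorem 4.1 provides a $\delta$-correct algorithm with expected cost at most $(1+C\varepsilon)T+C_\varepsilon\tilde H$.

The question is thus how far below $T$ a tailored algorithm can go. In the next three lemmas, fix an instance and a $\delta$-correct algorithm. Let $n_l$ be its expected number of samples from arm $l$, and assume $\bar\tau=\sum_ln_l<\infty$. Put $L'=(1-\delta)L-\log2$. The first bound is the classical one.

**Lemma 3.2** *Every top arm $j$ and bottom arm $i$ satisfy $D(n_j,n_i;\theta_j,\theta_i)\ge L'$. Hence $n_ld_{l,r}\ge L'$ for all $l,r$, and $\bar\tau\ge cL'H$.*

The second bound is the cost of finding the top arms. Among $r$ top arms, some will look like a given bottom arm for about $\log r/d_{i,r}$ samples. The tilting and simulation arguments of [16, 3] use this intuition and lose a constant factor. A direct coupling gives the constant one.

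**Lemma 3.3** *If the algorithm is symmetric, then for all $l$ and $r$,*
$$n_ld_{l,r}\ge(1-\delta-3\varepsilon)\log r-C_\varepsilon .$$

The third bound says that the two costs add, unless the algorithm spends enough to tell the opposing arms apart from one another.

**Lemma 3.4** *If the algorithm is symmetric, then for all $l$, $r$ and every integer $q\ge1$,*
$$n_ld_{l,r}\ge(1-\delta)\log\frac r{q\delta}-C-C\,\frac{\bar\tau\,d_{l,r}}{rq^2}.$$

Together these limit the advantage of each benchmark.

**Proposition 3.5** *As $\delta\to0$, uniformly over $k$, $m$ and all instances,*
$$T\le(1+o(1))\Big(1+\frac{\log m'}L\Big)\mathrm{OPT}_{\rm lab},\qquad T\le\Big(1+\frac{\log\min\{m',k^{1/3},1/\delta\}}L+o(1)\Big)\mathrm{OPT}_{\rm set}.$$

## 3.2 An exemplary family of instances

By reflection, assume $m\le k-m$. Fix an integer $1\le M\le m$ and put
$$y=\min J,\qquad x=y+\delta,\qquad \sigma=\varepsilon\delta/M,\qquad z_t=x+t\sigma\quad(0\le t\le M).$$
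For $1\le t\le M$, the instance $\theta^t$ consists of:

- $k-m$ bottom arms with mean $y$;
- $M$ *middle* arms, one at each of $z_0,\dots,z_M$ except $z_t$;
- $m-M$ *far* arms with mean $\max J$.

Its gap is $\delta$. Write
$$B=\frac{(k-m)L}{d(y\|x)}\ge\frac{c\,kL}{\delta^2}.$$
In the following three lemmas, $\delta$ is small enough in terms of $\varepsilon$, the family and $J$.

A single algorithm must pay for a union bound over the middle arms on nearly all of these instances.

**Lemma 3.6** *Every symmetric $\delta$-correct algorithm satisfies*
$$\mathbb E_{\theta^t}\tau\ge(1-C\varepsilon)\Big(1+\frac{\log M}L\Big)B$$
*for all but at most $M/L$ of the indices $t$.*

The informed experimenter has only one answer to defend and needs no union bound.

**Lemma 3.7** *If $M\le m/L$, then $\mathrm{OPT}_{\rm lab}(\theta^t)\le(1+C\varepsilon)B$ for every $t$.*

For smaller $M$, the list alone is just as useful. Identifying the means of $M$ survivors to within the spacing $\sigma$ takes about $M^3L/(\varepsilon\delta)^2$ samples. This is negligible compared with $B$ when $M^3\ll k$.

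**Lemma 3.8** *If $k\le e^{1/\delta}$ and $M\le\min\{m,k^{1/3},1/\delta\}/L$, then $\mathrm{OPT}_{\rm set}(\theta^t)\le(1+C\varepsilon)B$ for every $t$.*

## 3.3 Proofs

**Proof (Lemma 3.2)** Move both means to a point $z\in[\theta_i,\theta_j]$. Arbitrarily close to the resulting vector there are $\lambda\in J^k$ with distinct coordinates and $\lambda_i>\lambda_j$. For these, $S^*$ is a wrong answer. Apply (2.3) to the event $\{\hat S=S^*\}$, let the perturbation vanish and minimize over $z$. Taking $z$ at an endpoint gives the second claim, and (F1) gives the third. □

**Proof (Lemma 3.3)** By reflection, let $l=i$ be a bottom arm. Fix an integer $n\ge1$ and call the first $n$ rewards of an arm its *prefix*. Let $Q$ be the law of the prefix of $i$, and let $P_j$ be that of a top arm $j$ of rank at most $r$.

Let $A$ be the set of prefixes whose average $\bar Y$ is at least $\theta_i-C/\sqrt{\varepsilon n}$. For a suitable $C$, Chebyshev's inequality gives $Q(A)\ge1-\varepsilon$. Write $\eta(\cdot)$ for the natural parameter, which is increasing and Lipschitz on $J$. On $A$,
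$$\log\frac{dP_j}{dQ}=n\big(\eta(\theta_j)-\eta(\theta_i)\big)(\bar Y-\theta_i)-n\,d(\theta_i\|\theta_j)\ge-C\sqrt{nd_{i,r}/\varepsilon}-nd_{i,r}.$$
Consequently, as measures,
$$P_j\ge q\,Q(\cdot\mid A),\qquad q=\exp\{-(1+\varepsilon)nd_{i,r}-C_\varepsilon\}.$$

We may therefore generate the rewards as follows. Each of the $r$ arms is independently *disguised* with probability $q$. A disguised arm draws its prefix from $Q(\cdot\mid A)$, and an undisguised arm draws it from the normalized remainder of $P_j$. Later rewards are drawn independently from the true laws. Let $I$ be the set of disguised arms.

Condition on the prefix of $i$ lying in $A$, on $I$, and on the set of positions that $I\cup\{i\}$ occupies after the shuffle. Condition also on the prefix at each of these positions, on the positions and rewards of all other arms, and on the algorithm's remaining randomness. The prefixes of $I\cup\{i\}$ are independent with a common law. Hence the assignment of these $|I|+1$ arms to their positions is still uniform.

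Say that one of these positions is *opened* when its $(n+1)$-th reward is drawn. At that moment, reveal which arm it holds and all rewards of that arm. While $i$ is unopened, its position is uniform among the $u$ unopened positions.

Let $W=1/u$ while $i$ is unopened, and $W=0$ afterwards. If $u\ge2$, the expected value of $W$ after the next opening is $\frac{u-1}u\cdot\frac1{u-1}=\frac1u$. If $u=1$, it is $0$. So $W$ is a nonnegative supermartingale with initial value $1/(|I|+1)$.

Suppose the output is correct and $i$ is unopened. Then the output omits exactly one of these positions, and that position is unopened and holds $i$. Given everything revealed at stopping, this event has probability at most $W$. By optional stopping, its conditional probability is at most $1/(|I|+1)$.

Since $|I|$ is binomial with parameters $r$ and $q$, we have $\mathbb E[1/(|I|+1)]\le1/(rq)$. Thus
$$\Pr[\text{arm }i\text{ is sampled at most }n\text{ times}]\le\delta+\varepsilon+\frac1{rq}.$$
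Choose the largest $n\ge1$ with $rq\ge1/\varepsilon$. Then $n_i\ge(1-\delta-2\varepsilon)(n+1)$ and $(1+\varepsilon)(n+1)d_{i,r}\ge\log r-C_\varepsilon$, which proves the claim. If there is no such $n$, then $\log r\le C_\varepsilon$ and the claim is trivial. □

**Proof (Lemma 3.4)** Let $l=i$ be a bottom arm. For $r<4$ the claim follows from Lemma 3.2, so let $r\ge4$.

At least $r/4$ of the top arms with ranks $2,\dots,r$ satisfy $n_j\le2\bar\tau/r$. Cut $[x_1,x_r]$ into $q$ equal pieces. One piece contains a nonempty set $\mathcal C$ of at least $r/(4q)$ of these arms. Let $z$ be the largest mean in $\mathcal C$.

Let $j_1$ be the top arm of rank one. Form $\lambda$ from $\theta$ by raising arm $i$ to $z$ and lowering arm $j_1$ by $\zeta\in(0,\Delta)$. The unique top set of $\lambda$ is $(S^*\cup\{i\})\setminus\{j_1\}$. The sets $(S^*\cup\{i\})\setminus\{j\}$ for $j\in\mathcal C$ are distinct wrong answers. For some $j\in\mathcal C$, the corresponding answer therefore has probability at most $\delta/|\mathcal C|$ under $\lambda$.

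Exchange coordinates $i$ and $j$ of $\lambda$ to obtain $\lambda'$. By symmetry, $\Pr_{\lambda'}[\hat S=S^*]\le\delta/|\mathcal C|$. Inequality (2.3) for $\theta$ and $\lambda'$ gives
$$n_i\,d(\theta_i\|\theta_j)+n_j\,d(\theta_j\|z)+n_{j_1}d(x_1\|x_1-\zeta)\ge(1-\delta)\log\frac r{4q\delta}-\log2 .$$
Here $d(\theta_i\|\theta_j)\le d_{i,r}$ and $n_j\le2\bar\tau/r$. Also $d(\theta_j\|z)\le C(x_r-x_1)^2/q^2\le Cd_{i,r}/q^2$. Substitute these bounds and let $\zeta\to0$. □

**Proof (Proposition 3.5)** We turn the vector $n$ into a feasible point of (3.3) in three ways. By Lemma 3.2, $(L/L')n$ satisfies (2.1), and $H=o(\bar\tau)$.

*(i) The term $m'$.* Put
$$N_l=\Big(1+\frac{\log m'}L\Big)\frac L{L'}\,n_l+e_l,\qquad e_l=\max_r\frac{\log^+(r/m')}{d_{l,r}} .$$
This is feasible, because $N_ld_{l,r}\ge L+\log m'+\log^+(r/m')\ge\log(r/\delta)$.

Suppose $m'=m$, the other case being its reflection. Then $e_i=0$ for bottom arms. For a top arm $j$, we have $r/d_{j,r}\le Cr/(x_1-y_r)^2\le CH$, so $e_j\le CH/m$. Hence
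$$T\le(1+o(1))\Big(1+\frac{\log m'}L\Big)\bar\tau .$$
Symmetry was not used, so this applies to both benchmarks.

*(ii) The term $1/\delta$.* From now on the algorithm is symmetric. For fixed $\varepsilon$ and small $\delta$, adding Lemmas 3.2 and 3.3 gives $2n_ld_{l,r}\ge(1-4\varepsilon)\log(r/\delta)$. So $2n/(1-4\varepsilon)$ is feasible. As $\varepsilon$ is arbitrary, $T\le(2+o(1))\bar\tau$.

*(iii) The term $k^{1/3}$.* By (ii) we may assume $\log k\le3L$. Let $q=\lceil(kL^2)^{1/3}\rceil$ and fix $l,r$.

If $\bar\tau d_{l,r}>kL^2$, then $\log(r/\delta)/d_{l,r}\le4\bar\tau/(kL)$. Otherwise
$$\log\frac r\delta\le\frac{n_ld_{l,r}+C}{1-\delta}+\log q .$$
This follows from Lemma 3.2 when $r\le q$. It follows from Lemma 3.4 when $r>q$, since then $rq^2\ge kL^2$. As $n_ld_{l,r}\ge L'$, the right-hand side is at most $\big(1+\frac{\log k}{3L}+o(1)\big)n_ld_{l,r}$. Therefore
$$N_l=\Big(1+\frac{\log k}{3L}+o(1)\Big)n_l+\frac{4\bar\tau}{kL}$$
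is feasible, and $T\le\big(1+\frac{\log k}{3L}+o(1)\big)\bar\tau$.

Take the best of the three bounds and then the infimum over algorithms. □

**Proof (Lemma 3.6)** Let $\lambda$ have $k-m-1$ arms at $y$, one arm at each of $z_0,\dots,z_M$, and $m-M$ arms at $\max J$. Let $S_t$ consist of all arms with mean above $y$, except the arm at $z_t$. The correct answer for $\lambda$ is $S_0$, so
$$\sum_{t=1}^M\Pr\nolimits_\lambda[\hat S=S_t]\le\delta .$$
All but at most $M/L$ of these terms are at most $L\delta/M$. Fix such a $t$.

Lowering the arm at $z_t$ to $y$ turns $\lambda$ into $\theta^t$, for which $S_t$ is correct. By (2.3), the expected number of samples of that arm under $\theta^t$ is at least
$$\frac{(1-\delta)\log(M/(L\delta))-\log2}{d(y\|z_t)} .$$
By symmetry the same holds for each of the $k-m$ bottom arms. Finally, $d(y\|z_t)\le(1+C\varepsilon)d(y\|x)$ by (F2). □

The next two proofs describe procedures that need not answer on every instance. We complete them with a *backup*. Every $\lceil1/\varepsilon\rceil$-th step is given to the algorithm of Theorem 4.1, run at confidence $\delta/2$ on its own samples, and the first answer is returned.

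If the procedure gives a wrong answer with probability at most $\delta/2$ on every instance, the combination is $\delta$-correct. The procedure is slowed by a factor of at most $1+2\varepsilon$. Write $x^-=x-\varepsilon\delta$.

**Proof (Lemma 3.7)** Let $S$ be the top set of the labelled instance $\theta^t$. Sample each arm in $S$ until it has evidence $L$ above $x^-$, and each other arm until it has evidence $L$ below $x^-$. Then output $S$.

If $S$ is wrong for an instance $\lambda$, there are $j\in S$ and $i\notin S$ with $\lambda_j<\lambda_i$. Hence $\lambda_j\le x^-$ or $\lambda_i\ge x^-$. By (2.2), an output requires one fixed arm to have excess above $L$. This has probability at most $p\delta$.

Under $\theta^t$, Lemma 2.1 and (F2) bound the expected cost of a bottom arm by
$$(1+C\varepsilon)\frac L{d(y\|x)}+C_\varepsilon\frac{\log L}{\delta^2}.$$
A middle arm costs at most $C_\varepsilon L/\delta^2$, and a far arm at most $C_\varepsilon L$. Since $M\le k/L$, the total is at most $(1+C\varepsilon)B$ for small $\delta$. □

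**Proof (Lemma 3.8)** The procedure knows the list $\{z_u:u\ne t\}$. It has three stages, each using fresh samples.

1. Sample every arm $C\log(k/\delta)$ times. By (F4), all estimates are within $|J|/10$ of their means with probability at least $1-\delta/8$. Give up unless $m-M$ estimates lie in the highest tenth of $J$ and all others in the lowest fifth. Set those $m-M$ arms aside.
2. Sample the remaining arms in turn. Dismiss an arm as soon as it has evidence $L$ below $x^-$. Stop when $M$ arms survive.
3. Sample every survivor $C\sigma^{-2}\log(M/\delta)$ times, so that all estimates are within $\sigma/10$ with probability at least $1-\delta/8$. Give up unless each listed value has exactly one estimate within $\sigma/10$ of it. Output the survivors and the arms set aside.

*Correctness.* Fix any instance $\lambda$. Condition on Stage 1, and assume that it was accurate and did not give up. The arms set aside are then better than all others. Let $A$ be the set of remaining arms with $\lambda_l\ge x^-$.

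Call the $M$ intervals $[z_u-\sigma/5,z_u+\sigma/5]$, $u\ne t$, *cells*. They are disjoint and lie above $x^-$. If Stage 3 is accurate and produces an output, the true means of the survivors occupy the cells one each. In particular all survivors lie in $A$. If $|A|\le M$, the output is therefore correct.

If $|A|>M$, then some arm of $A$ lies in no cell, or two arms of $A$ share a cell. Fix this arm or these two arms. The choice does not depend on the samples of Stage 2. An output after an accurate Stage 3 requires one of them to have been dismissed. By (2.2), this has probability at most $2p\delta$.

The total error probability is at most $\delta/4+2p\delta\le\delta/2$.

*Cost.* Consider any arrangement of $\theta^t$. Call the run successful if Stages 1 and 3 are accurate and no middle arm has excess above $L$ in Stage 2. A successful run produces an output. Failure has probability at most $\delta/4+Mp\delta\le\delta+1/L$.

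Stage 1 costs $Ck\log(k/\delta)\le Ck/\delta=o(B)$. Stage 3 costs at most $C_\varepsilon M^3L/\delta^2=o(B)$.

In Stage 2 of a successful run, bottom arm $i$ is dismissed within
$$(1+C\varepsilon)\frac L{d(y\|x)}+C_\varepsilon\frac{\log L+Z_i}{\delta^2}$$
samples. The expectations of these bounds sum to at most $(1+C\varepsilon)B$. Each middle arm is sampled at most as often as the largest of these bounds. Since $\mathbb E\max_iZ_i\le1+\log k$, the middle arms cost at most
$$C_\varepsilon M(L+\log k)/\delta^2\le C_\varepsilon k/\delta^2=o(B).$$

It remains to account for failed runs. Give $C\log(k/\delta)/\delta^2$ samples to each middle arm and $CL/\delta^2$ to every other arm. This is feasible in (3.3), since $\log M\le L$ and $\log k\le1/\delta$. Thus $T(\theta^t,\delta/2)\le CB$. Also $\tilde H\le CB$, so the slowed backup stops within $C_\varepsilon B$ steps in expectation. It is independent of the procedure, so failed runs contribute $o(B)$. □

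**Proof (Theorem 3.1)** If the gap is at least $\delta$, then $\tilde H\le H\log(e+L)=o(T)$. Let $\varepsilon\to0$ slowly enough with $\delta$. The algorithm of Theorem 4.1 then costs at most $(1+o(1))T$, uniformly over these instances. Proposition 3.5 gives both upper bounds.

For the lower bound in (3.1), take $M=\lfloor m'/L\rfloor$ and combine Lemmas 3.6 and 3.7. For (3.2), take $M=\lfloor\min\{m',k^{1/3},1/\delta\}/L\rfloor$ and combine Lemmas 3.6 and 3.8. In each case, if $M\ge1$,
$$\rho_\bullet\ge(1-C\varepsilon)\Big(1+\frac{\log M}L\Big).$$
Here $\log M$ differs from the logarithm in the theorem by $O(\log L)$, and $\varepsilon$ is arbitrary. If $M=0$, the asserted value is $1+o(1)$, and $\rho_\bullet\ge1$ suffices. □

# Chapter 4. Sweep-and-Check Sampling

This chapter supplies the algorithm used above. It relies on Chapter 3 only for definition (3.3).

The difficulty is that $b_l$ depends on the order statistics $x_r$ and $y_r$, and learning these can take a constant fraction of the budget. We therefore start from optimistic guesses and revise them only when the data force us to. All tests share the same stored rewards. Section 4.1 describes the algorithm, Section 4.2 analyzes it, and Section 4.4 contains the proofs.

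## 4.1 Algorithm

A run stores one sequence of rewards per arm. Every test reads this sequence from the beginning and draws a new reward only when it reaches the end.

**Thresholds.** Let $\mathcal R^+$ and $\mathcal R^-$ be the powers of two, including $1$, that are at most $m$ and at most $k-m$ respectively. The state consists of guesses $v_r$ for $r\in\mathcal R^+$, initially $\max J$, and guesses $u_r$ for $r\in\mathcal R^-$, initially $\min J$. Put $\gamma_r=\varepsilon(v_r-u_1)$, $\gamma'_r=\varepsilon(v_1-u_r)$ and
$$X_R=\min_{r\in\mathcal R^+,\,r\ge R}\Big\{v_r-\big(3-(R/r)^{1/4}\big)\gamma_r\Big\},\qquad Y_R=\max_{r\in\mathcal R^-,\,r\ge R}\Big\{u_r+\big(3-(R/r)^{1/4}\big)\gamma'_r\Big\}.$$
The threshold $X_R$ is slightly below $v_R$. The fourth root keeps consecutive thresholds apart.

**Tests.** The *upper test* at level $R\in\mathcal R^+$ labels each arm at the first time $n$ at which one of the following holds, breaking ties arbitrarily.

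- *Low:* $\theta_l^+(n)<v_R-\gamma_R$, and the arm has evidence $\log(r/R)$ below $X_r$ for all $r\in\mathcal R^+$ with $r>R$.
- *High:* $\theta_l^-(n)>X_R$, and the arm has evidence $\log(r/R)$ above $Y_r$ for all $r\in\mathcal R^-$ with $r>R$.

The test *passes* if more than $m-R$ arms are high. Otherwise it fails, and every $v_r$ with $r\le R$ is replaced by $\min\{v_r,\,v_R-\gamma_R\}$.

The *lower test* at level $R\in\mathcal R^-$ is the reflection of this. It passes if more than $k-m-R$ arms are low, and otherwise raises the guesses $u_r$.

**Algorithm 1** One run, given $\varepsilon$ and $\delta$.

1. *Sweep.* Draw one reward and discard it. For $R$ running downwards through the powers of two, perform the upper test if $R\in\mathcal R^+$ and the lower test if $R\in\mathcal R^-$. At the first failure, update the state and begin a new sweep. Proceed after a sweep without failure.
2. *Classify.* Read each arm until it has evidence $\log(r/\delta)$ below $X_r$ for all $r\in\mathcal R^+$, or evidence $\log(r/\delta)$ above $Y_r$ for all $r\in\mathcal R^-$. Let $\hat S$ be the arms of the second kind. If $|\hat S|\ne m$, discard rewards forever.
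3. *Estimate.* For $j\in\hat S$, let $\tilde\theta_j=\max\{\hat\theta_j(n),X_1\}$ at the first $n$ for which this value satisfies $w(n)\le\varepsilon(\tilde\theta_j-Y_1)$. Treat the other arms by reflection.
4. *Plan.* Let $\tilde N$ minimize $\sum_lN_l$, subject to the pair constraints for $\tilde\theta$ and to each $N_l$ being at least the number of stored rewards of arm $l$. Bring each arm up to $\lceil\tilde N_l\rceil$ rewards.
5. *Check.* With $N_l$ denoting the current counts, call a pair $j\in\hat S$, $i\notin\hat S$ *separated* if
$$\theta_j^-(N_j)>\theta_i^+(N_i)\quad\text{and}\quad D\big(N_j,N_i;\theta_j^-(N_j),\theta_i^+(N_i)\big)>L .$$
While some pair is not separated, sample both of its arms. Then output $\hat S$.

The discarded reward in Step 1 prevents a run from looping without sampling. Sampling both arms of an unresolved pair is borrowed from LUCB [10].

A single run may never finish. We therefore interleave independent runs, following Chen and Li [2]. Let $\beta=\lceil1/\varepsilon\rceil$. Run number $a=0,1,\dots$ uses confidence $\delta2^{-a-1}$ and receives the time steps divisible by $\beta^a$ but not by $\beta^{a+1}$. *Sweep-and-Check* returns the first output of any run.

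## 4.2 Analysis

**Theorem 4.1** *For $\varepsilon\le\varepsilon_0$ and $\delta\le1/2$, Sweep-and-Check is $\delta$-correct. On every instance,*
$$\mathbb E_\theta\tau\le(1+C\varepsilon)\,T(\theta,\delta)+C_\varepsilon\tilde H .$$

The lemmas below concern one run. For a power of two $R$, call an arm of rank $s$ *$R$-spoiled* if $Z_l>\log^+(s/(4R))$. Let $G_R$ be the event that fewer than $R/2$ arms are $R$-spoiled, and let $G=\bigcap_RG_R$.

**Lemma 4.2** *We have $\Pr[G_R^c]\le(60p)^{\lceil R/2\rceil}$, and hence $\Pr[G^c]\le180p$.*

When few arms are spoiled, either outcome of a test is informative.

**Lemma 4.3** *Assume $G_{R'}$ for all $R'\ge R$. If an upper test at level $R$ passes, then $X_R<x_s$ for all $2R-1\le s\le m$. If it fails, then $x_{\lceil R/2\rceil}<v_R-\gamma_R$. The reflected statements hold for lower tests. In particular, on $G$ the state always satisfies*
$$v_r\ge x_{\lceil r/2\rceil},\qquad u_r\le y_{\lceil r/2\rceil}. \tag{4.1}$$

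Levels above $L+2$ are reliable with probability $1-O(\delta)$. The final check protects the $O(L)$ arms that these levels do not cover.

**Lemma 4.4** *A run outputs a wrong set with probability at most $\delta$.*

To bound the cost, let $\Delta_{(1)}\le\dots\le\Delta_{(k)}$ be the sorted gaps $\Delta_l$. An arm of rank $s$ has $\Delta_l\ge\Delta_{(s)}$. Define the smoothed gaps
$$g_s=\min\big\{\Delta_{(t)}(s/t)^{1/4}:\ t\text{ a power of two},\ s/8\le t\le k\big\}.$$
Choosing $t\in(s/2,s]$ shows that $g_s\le2\Delta_l$ for an arm $l$ of rank $s$. For this arm let
$$K_l=\big\lceil C_\varepsilon(\ell(1/g_s)+Z_l)/g_s^2\big\rceil .$$
By Lemma 2.1 the constant can be chosen so that $K_l\ge\varepsilon^{-4}g_s^{-2}$ and, for all $n\ge K_l$,
$$w(n),\ \ |\hat\theta_l(n)-\theta_l|,\ \ |\theta^\pm_l(n)-\theta_l|\ \le\ \varepsilon^2g_s . \tag{4.2}$$

**Lemma 4.5** *We have $\mathbb E\sum_lK_l\le C_\varepsilon\tilde H$.*

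Apart from this allowance, learning the order statistics never takes an arm much beyond $b_l$.

**Lemma 4.6** *On $G$, every test and Step 2 label arm $l$ by time $n_l^*=K_l+\lceil(1+C\varepsilon)b_l\rceil$. There are at most $C_\varepsilon H$ sweeps, and $\hat S=S^*$.*

With many arms, some estimates in Step 3 will be poor. The next lemma shows that each such arm can be paid for separately. Primes denote quantities of $\theta'$.

**Lemma 4.7** *Let $\theta,\theta'$ have the same top set, let $\eta>0$ be small enough, and let $A$ be a set of arms. Suppose that $|\theta_l-\theta_l'|\le\eta\Delta_l$ for $l\in A$, and that $|x_1-x_1'|,|y_1-y_1'|\le\eta\Delta$. If $N$ satisfies the pair constraints for $\theta$, then those for $\theta'$ are satisfied by*
$$N'_l=(1+C\eta)N_l\quad(l\in A),\qquad N'_l=CL/(\eta\Delta'_l)^2\quad(l\notin A).$$

**Lemma 4.8** *There is a function $U$ of the run's reward sequences such that $\mathbb EU\le(1+C\varepsilon)T+C_\varepsilon\tilde H$ and, on $G$, the run outputs within $U$ samples.*

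## 4.3 Further results and outlook

Theorem 3.1 describes the worst instance. When finding the top arms costs much more than verifying them, the list of means gives no first-order advantage. Let
$$F=\sum_l\max_r\frac{\log r}{d_{l,r}} .$$

**Corollary 4.9** *Consider any sequence of problems with $\delta\to0$, gap at least $\delta$ and $F/(LH)\to\infty$. Then $\mathrm{OPT}_{\rm set}=(1+o(1))F$. Sweep-and-Check attains this when $\varepsilon\to0$ slowly enough with $\delta$.*

We have not determined $\mathrm{OPT}_{\rm set}$ to first order at every instance. Lemmas 3.4 and 3.8 suggest that such a formula must involve the spacing of the means within each side.

## 4.4 Proofs

The updates keep $v_r$ nondecreasing in $r$, keep $u_r$ nonincreasing in $r$, and preserve $u_1<v_1$. Since $v_r-3\gamma_r$ is then nondecreasing in $r$,
$$v_R-3\gamma_R\le X_R\le v_R-2\gamma_R . \tag{4.3}$$
For $r\ge2$, insert the minimizing index of $X_r$ into the definition of $X_{r/2}$. As $1-2^{-1/4}>1/7$, this gives
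$$X_r-X_{r/2}\ge\tfrac17\min_{r'\ge r}\gamma_{r'}(r/r')^{1/4}. \tag{4.4}$$
So $X_r$ increases with $r$. By reflection $Y_r$ decreases, and $Y_1<X_1$.

We also use the following integral comparison, valid for integers $a\ge1$:
$$\sum_{s>a}\frac as\Big(1+\log\frac sa\Big)^{-4}\le\frac a3 . \tag{4.5}$$

**Proof (Lemma 4.2)** By Lemma 2.1 and (4.5), the expected number of $R$-spoiled arms is at most $2p\cdot4R\cdot\frac43\le11pR$. By independence, the probability that at least $a=\lceil R/2\rceil$ arms are spoiled is at most $(11pR)^a/a!\le(22ep)^a\le(60p)^a$. Summing over $R$ gives the second claim. □

**Proof (Lemma 4.3)** We use downward induction on the level within a sweep, for both sides together. All tests at higher levels have passed in the current state. Consider an arm of rank $s$ that is not $R$-spoiled.

- If $s\le4R$, then $Z_l=0$. The label low implies $\theta_l<v_R-\gamma_R$, and the label high implies $\theta_l>X_R$.
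- If $s>4R$, take the power of two $r\in(s/4,s/2]$, so that $r>R$. For a top arm, induction gives $X_r<\theta_l$, while $Z_l<\log(r/R)$. By (2.2) it is not labelled low. In the same way, a bottom arm is not labelled high.

If the test fails, at least $R$ top arms are low. More than $R/2$ of them are unspoiled and thus have means below $v_R-\gamma_R$.

If $x_{2R-1}\le X_R$, then no unspoiled arm is high among the bottom arms and the $2R-1$ lowest top arms. At most $R-1$ arms are spoiled. So at most $m-(2R-1)+(R-1)=m-R$ arms are high, and the test does not pass.

Finally, (4.1) holds initially, and the statement about failed tests shows that updates preserve it. □

**Proof (Lemma 4.4)** Let $R_0$ be the least power of two with $R_0\ge L+2$. Since $60p\le e^{-2}$, the probability that some $G_R$ with $R\ge R_0$ fails is at most $2e^{-R_0}\le\delta/3$. Assume that none fails.

Consider a top arm of rank $s$, and let $r$ be the largest power of two with $2r-1\le s$. Then $r>s/4$. By (2.2),
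$$\text{if }X_r<x_s\text{ and Step 2 misclassifies the arm, then }Z_l>\log(r/\delta)\ge L+\log^+(s/4). \tag{4.6}$$
For $s\ge2R_0$ we have $r\ge R_0$, so Lemma 4.3 gives $X_r<x_s$. By Lemma 2.1 and (4.5), misclassified arms of rank at least $2R_0$, on either side, contribute probability at most $8p\delta/3\le\delta/3$.

In the remaining case, a wrong output contains a bottom arm $a$ and omits a top arm $b$, both of rank less than $2R_0$. The check has separated them, so $\theta_a^->\theta_b^+$ at the final counts.

Let $z$ be the point of $[\theta_b^+,\theta_a^-]$ nearest to $\theta_a$. If $z<\theta_a^-$, then $\theta_a\le z$. If $z>\theta_b^+$, then $z\le\theta_a<\theta_b$. Hence
$$L<N_a\,d(\theta_a^-\|z)+N_b\,d(\theta_b^+\|z)\le Z_a+Z_b .$$
The function $f(h)=e^h(1+h)^2$ satisfies $f(h+h')\le f(h)f(h')$, and Lemma 2.1 gives $\mathbb Ef(Z_l)\le1+2p$. By Markov's inequality, for each fixed pair,
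$$\Pr[Z_a+Z_b>L]\le\frac{(1+2p)^2-1}{f(L)-1}\le\frac{16p\delta}{(1+L)^2}.$$
There are at most $4R_0^2\le64(1+L)^2$ pairs. They contribute at most $1024p\delta\le\delta/3$. □

**Proof (Lemma 4.5)** Let $\varphi(g)=g^{-2}\ell(1/g)$, a decreasing function. An arm of rank $s$ has $\mathbb EK_l\le C_\varepsilon\varphi(g_s)$. With $t$ ranging over the powers of two up to $k$,
$$\sum_s\varphi(g_s)\le C\sum_t\varphi(\Delta_{(t)})\sum_{s\le8t}(t/s)^{3/4}\le C\sum_tt\,\varphi(\Delta_{(t)})\le C\tilde H .$$
Each rank belongs to at most two arms. □

**Proof (Lemma 4.6)** Fix an arm $l$ of rank $s$, put $\mu=\varepsilon g_s/24$, and consider time $n=n_l^*$. We first establish three facts. Each also holds in reflected form.

*(a) For $r\in\mathcal R^+$ with $r\ge s/4$, we have $\gamma_r\ge2\mu$. If also $r\ge2$, then $X_r-X_{r/2}\ge2\mu(4r/s)^{1/4}$.*

For $r'\ge r$, (4.1) and the definition of $g_s$ give
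$$\gamma_{r'}\ge\varepsilon\Delta_{(\lceil r'/2\rceil)}\ge\varepsilon g_s\,(r'/(2s))^{1/4}.$$
Now use (4.4) and $8^{-1/4}/7>1/12$.

*(b) If $a\ge1$ and $z\in J$ satisfies $z-\theta_l\ge\mu a^{1/4}$, then the arm has evidence $\log a$ below $z$.*

By (4.2), $z-\theta_l^+(n)\ge\mu a^{1/4}/2$. Since $n\ge\varepsilon^{-4}g_s^{-2}$, we obtain $n\,d(\theta_l^+(n)\|z)\ge c\varepsilon^{-2}\sqrt a>\log a$.

*(c) If $l$ is a bottom arm with $\theta_l\le Y_1$, then it has evidence $\log(r/\delta)$ below $X_r$ for every $r\in\mathcal R^+$.*

We have $\theta_l\le u_1+3\gamma_r$, so (4.3) gives $v_r-X_r\le4\varepsilon(v_r-\theta_l)$. By (4.1) and (4.2), $|\theta_l^+(n)-\theta_l|\le\varepsilon(v_r-\theta_l)$. Thus $\theta_l^+(n)<X_r$, and (F2) and (4.1) give
$$d(\theta_l^+(n)\|X_r)\ge(1-C\varepsilon)\,d(\theta_l\|v_r)\ge(1-C\varepsilon)\,d_{l,\lceil r/2\rceil}.$$
Multiply by $n_l^*$. Its second summand contributes at least $\log(\lceil r/2\rceil/\delta)$, and $K_l$ contributes more than $\log2$.

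Now consider an upper test at level $R$. We show that at least one label applies at time $n$.

- *Case $s\le4R$.* By (a) and (4.3), $v_R-\gamma_R\ge X_R+2\mu$. For $r>R$, both $X_r-X_R$ and $X_R-Y_r$, where defined, are at least $2\mu(r/R)^{1/4}$. By (b), the label high applies if $\theta_l\ge X_R+\mu$, and the label low applies otherwise.
- *Case $s>4R$, top arm.* Take the power of two $r\in(s/4,s/2]$. Lemma 4.3 and (a) give $\theta_l>X_r\ge X_R+2\mu$. The reflections of (b) and (c) give the label high.
- *Case $s>4R$, bottom arm.* With the same $r$, Lemma 4.3 gives $\theta_l<Y_r\le Y_1$. Fact (c) gives the label low, since $X_R<v_R-\gamma_R$.

Lower tests follow by reflection.

A failed upper test at level $R$ multiplies $v_R-u_1$ by $1-\varepsilon$. This difference never increases and stays at least $\Delta_{(\lceil R/2\rceil)}$. The number of sweeps is therefore at most
$$1+\frac2\varepsilon\sum_R\log\frac{|J|}{\Delta_{(\lceil R/2\rceil)}}\le C_\varepsilon H .$$

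After the last sweep, Lemma 4.3 gives $y_1<Y_1<X_1<x_1$. So (c) bounds the time of Step 2. On $G_1$ no arm is $1$-spoiled, and (4.6) shows that no arm is misclassified. □

**Proof (Lemma 4.7)** Fix a top arm $j$ and a bottom arm $i$. If both lie in $A$, use (F2) and $\Delta_j,\Delta_i\le\theta_j-\theta_i$.

If neither lies in $A$, every $z$ is at distance at least $\Delta'_l/2$ from $\theta'_l$ for one $l\in\{i,j\}$. Then (F1) suffices.

By reflection, the remaining case is $j\in A$, $i\notin A$. Let $z\in[\theta'_i,\theta'_j]$. If $z\ge\theta'_i+\eta\Delta'_i$, then $N'_i\,d(\theta'_i\|z)\ge L$. Otherwise
$$z\le z':=(1-\eta)y_1'+\eta x_1',\qquad |z'-y_1|\le3\eta\Delta_j .$$
By (F2), $d(\theta'_j\|z)\ge d(\theta'_j\|z')\ge(1-C\eta)\,d_{j,1}$. Since $N_jd_{j,1}\ge L$, a large enough constant in $N'_j$ gives $N'_j\,d(\theta'_j\|z)\ge L$. □

**Proof (Lemma 4.8)** We work on $G$, where $\hat S=S^*$.

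*The estimates.* From (4.3) and $y_1<Y_1<X_1<x_1$ we get $(1-6\varepsilon)(v_1-u_1)\le\Delta$. Together with (4.1), this shows that $x_1-X_1$ and $Y_1-y_1$ lie in $(0,4\varepsilon\Delta]$. By (4.2), Step 3 therefore ends by time $K_l$ for arm $l$.

For a top arm we have $\theta_j>X_1$. Lemma 2.1 and $w(n)\ge n^{-1/2}$ give
$$|\tilde\theta_j-\theta_j|\le\varepsilon\big(1+C_0\sqrt{Z_j}\big)(\tilde\theta_j-Y_1).$$
The gap $\tilde\Delta_j$ of this arm in $\tilde\theta$ is at least $\tilde\theta_j-Y_1$, and $\Delta_j/2\le\theta_j-Y_1\le\Delta_j$. With the reflected argument for bottom arms, we conclude that
$$\tilde\Delta_l^{-2}\le C(1+Z_l)\Delta_l^{-2}\ \text{ for all }l,\qquad|\tilde\theta_l-\theta_l|\le2\varepsilon\Delta_l\ \text{ if }Z_l=0 .$$
On $G_1$, both arms of rank one have $Z_l=0$. Together with the clipping at $X_1$ and $Y_1$, this gives $|\tilde x_1-x_1|,|\tilde y_1-y_1|\le4\varepsilon\Delta$.

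Hence Lemma 4.7 applies between $\theta$ and $\tilde\theta$ in both directions, with $\eta=10\varepsilon$ and $A=\{l:Z_l=0\}$. In either direction, the arms outside $A$ receive at most $C\Xi$ in total, where
$$\Xi=\varepsilon^{-2}L\sum_l\mathbb I[Z_l>0]\,(1+Z_l)\,\Delta_l^{-2},\qquad\mathbb E\,\Xi\le2p\,\varepsilon^{-2}LH\le C\varepsilon T .$$

*The plan.* Let $N^*$ solve (3.3). Before Step 4, arm $l$ has at most $n_l^*\le2K_l+(1+C\varepsilon)N_l^*$ stored rewards. Transfer $N^*$ to $\tilde\theta$ by Lemma 4.7 and take the coordinatewise maximum with these counts. The result is feasible in Step 4, so
$$\sum_l\tilde N_l\le(1+C\varepsilon)T+2\sum_lK_l+C\Xi .$$

*The check.* Transfer $\tilde N$ back to a vector $N''$ that satisfies (2.1) for $\theta$. By (4.2) and (F2), a pair is separated whenever each of its two arms $l$ has at least $K_l+(1+C\varepsilon)N''_l$ rewards. Every iteration of Step 5 thus samples an arm below this count. Since arm $l$ starts with at least $\tilde N_l$ rewards, the number of iterations is at most
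$$C\varepsilon\sum_l\tilde N_l+2\sum_lK_l+C\Xi .$$
Each iteration draws two rewards. Including the discarded rewards and the rounding, we may take
$$U=(1+C\varepsilon)T+C\sum_lK_l+C\Xi+C_\varepsilon H .$$
Lemma 4.5 bounds its expectation. □

**Proof (Theorem 4.1)** By Lemma 4.4, the error probability is at most $\sum_a\delta2^{-a-1}=\delta$.

By (F1), adding $Ch\Delta_l^{-2}$ to every $N_l$ raises the left side of (2.1), and every product $N_ld_{l,r}$, by at least $h$. Hence $T(\theta,\delta e^{-h})\le T(\theta,\delta)+ChH$. The bound $U_a$ of Lemma 4.8 for run $a$ therefore satisfies
$$\mathbb EU_a\le(1+C\varepsilon)T+C_\varepsilon(a+1)\tilde H .$$

If $a$ is the first run for which $G$ holds, then $\tau\le\frac\beta{\beta-1}\beta^aU_a$. Such a run exists almost surely. By independence of the runs and Lemma 4.2,
$$\mathbb E\tau\le\frac\beta{\beta-1}\sum_{a\ge0}(180p\beta)^a\,\mathbb EU_a .$$
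Since $p\beta\le2\varepsilon^2$, the theorem follows. □

**Proof (Corollary 4.9)** Summing Lemma 3.3 over the arms gives $\mathrm{OPT}_{\rm set}\ge(1-\delta-3\varepsilon)F-C_\varepsilon H$. The vector $N_l=\max_r(\log r)/d_{l,r}+CL\Delta_l^{-2}$ is feasible in (3.3), so $T\le F+CLH$. Apply Theorem 4.1 as in the proof of Theorem 3.1. □

# Chapter 5. Conclusion

For gaps of at least $\delta$, one algorithm can match the informed experimenter to first order, uniformly over instances, exactly when $\log\min\{m,k-m\}=o(\log(1/\delta))$. This always holds for best arm identification. For top-$m$ identification with many arms on both sides it fails, and (3.1) gives the loss.

Hiding the labels from the experimenter does not remove her advantage, since she can check a candidate answer against her list. For $k\le e^{1/\delta}$, formula (3.2) gives the worst-case value of this check. It reaches its maximum of two once $\min\{m,k-m\}\ge1/\delta$ and $k\ge\delta^{-3}$.

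Sweep-and-Check was designed for the proof, and we have not optimized its lower-order term. Whether a simple posterior sampling rule in the spirit of [12, 15] attains the same ratios remains open.

# Appendix A

## A.1 Facts about the exponential family

Let $V(z)$ be the variance at mean $z$. It is smooth and positive on $J$, and
$$d(x\|y)=(y-x)^2\int_0^1\frac{t\,dt}{V(x+t(y-x))},\qquad\partial_xd(x\|y)=\int_y^x\frac{dt}{V(t)},\qquad\partial_yd(x\|y)=\frac{y-x}{V(y)} . \tag{A.1}$$
All means below lie in $J$.

**(F1)** We have $c(x-y)^2\le d(x\|y)\le C(x-y)^2$, and $d$ increases when either argument moves away from the other. Both claims follow from (A.1).

**(F2)** Suppose $|x-x'|,|y-y'|\le\eta|x-y|$ with $\eta\le1/4$. Then $d(x'\|y')\ge(1-C\eta)\,d(x\|y)$. For $x>y$, also $D(a,b;x',y')\ge(1-C\eta)\,D(a,b;x,y)$.

Indeed, the affine map taking $(x,y)$ to $(x',y')$ has slope at least $1-2\eta$, and it moves points between $x$ and $y$ by at most $\eta|J|$. Since $\log V$ is Lipschitz, (A.1) shows that it multiplies the divergence between any two such points by at least $1-C\eta$.

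**(F3)** If $x$ lies between $z$ and $x'$, then $\sqrt{d(x'\|z)}\ge\sqrt{d(x\|z)}+c|x'-x|$.

To see this, integrate the second formula in (A.1) to get $d(x'\|z)-d(x\|z)\ge c\big((x'-z)^2-(x-z)^2\big)$. Then divide by the sum of the two square roots and use (F1).

**(F4)** For $a\ge1$ and $u>0$,
$$\Pr\big[\exists n\ge a:\ d(\hat\theta_l(n)\|\theta_l)\ge u\big]\le2e^{-au}.$$

For the upper side, take $z>\theta_l$ in $J$ with $d(z\|\theta_l)=u$. If there is none, that side of the event is empty. When $\hat\theta_l(n)\ge z$, the likelihood ratio of $z$ to $\theta_l$ is at least $e^{nu}$, and Ville's inequality applies. The lower side is the same.

## A.2 A useful technical statement

**Proof (Lemma 2.1)** *Part 1.* If $Z_l>h$, then by (F3) some $n$ satisfies
$$\sqrt{n\,d(\hat\theta_l(n)\|\theta_l)}>\sqrt h+\kappa'\sqrt{\ell(n)},\qquad\kappa'=c\kappa .$$
Take $\kappa'\ge5$. Since $\ell\ge1$, the square of the right-hand side is at least $h+10\sqrt h+\kappa'^2\ell(n)$.

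Put $\omega=1+1/(1+h)$. Then $\omega\le2$, $h/\omega\ge h-1$ and $\log\omega\ge1/(2+h)$. Apply (F4) on each block $\omega^a\le n<\omega^{a+1}$ and sum:
$$\Pr[Z_l>h]\le2e^{1-h-5\sqrt h}\sum_{a\ge0}\Big(e+\frac a{2+h}\Big)^{-\kappa'^2/2}\le2e^{3-\kappa'^2/2}\,(1+h)\,e^{-h-5\sqrt h}.$$
As $e^{\sqrt h}\ge1+h$, it suffices to choose $\kappa$ with $2e^{3-\kappa'^2/2}\le p$.

*Part 2.* If $\hat\theta_l(n)-w(n)>\theta_l$, then $Z_l\ge cn(\hat\theta_l(n)-w(n)-\theta_l)^2$ by (F1). The other side is the same. The second statement follows by substitution, since $w$ is decreasing.

*Part 3.* Apply Part 2 with $\varepsilon a$ in place of $a$. Both $\theta_l^\pm(n)$ are then within $\varepsilon a$ of $\theta_l$, and (F2) gives the claim. □
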